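# The Silver Exponent Is Optimal for the Heavy-Ball Method with Real Step Sizes and Momenta in [0,1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can momentum, helped by step sizes of either sign, improve on the Silver exponent $p=\log_2(1+\sqrt2)$ of gradient descent? For momenta in $[0,1]$ it cannot. For every $q>p$, every horizon $T$, and every predetermined Heavy-Ball schedule with real step sizes and momenta in $[0,1]$, the worst-case last-iterate error on convex 1-smooth objectives at unit initial distance is at least $c_qT^{-q}$. The Silver schedule attains $O(T^{-p})$, so the optimal exponent of this class is $p=1.2715\ldots$ The previous bound for the Heavy-Ball method had the golden ratio as its exponent and required nonnegative step sizes.

## 1 Introduction

There are two known ways to beat the classical $O(T^{-1})$ rate on smooth convex objectives with parameters fixed in advance. Nesterov's momentum gives $O(T^{-2})$ (Nesterov, 2004). Long steps alone give $O(T^{-p})$ (Altschuler and Parrilo, 2025). Polyak's Heavy-Ball method (Polyak, 1964) can combine long steps with momentum, and its best exponent must lie between $p$ and $2$.

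Ma and Zhang (2026) proved that this exponent is at most $(1+\sqrt5)/2$ for nonnegative step sizes and momenta in $[0,1)$. They asked whether momentum can improve on $p$ at all.

We show that it cannot, even if the step sizes are arbitrary real numbers. The schedule may be redesigned for each horizon, and no bound or regularity is imposed on the step sizes. The momenta lie in $[0,1]$, and the output is the last iterate.

Signs matter more here than they do for gradient descent. With momentum, a negative step can cancel the velocity created by an earlier positive step. The method then acts on a difference of nearby gradients with a very large coefficient. The magnitudes of the steps no longer measure their effect, and the monotone trajectories that underlie Huber-chain constructions are lost.

Our proof shows that a schedule beating the Silver exponent would behave, at one critical scale, like gradient descent with real steps. At that scale it takes too many long steps to remain stable.

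### 1.1 Related work

**The Heavy-Ball method and acceleration.** Lessard et al. (2016) and Goujaud et al. (2025) rule out acceleration with constant parameters on smooth strongly convex objectives, and Hernanz (2026) finds the optimal constant. Ma and Zhang (2026) treat arbitrary predetermined schedules with nonnegative steps. He and Zhang (2026) obtain an expected rate $O(T^{-3/2})$ with randomized schedules, which our theorem does not cover.

**Predetermined gradient descent.** Following Ma and Chen (2026) and Jung et al. (2026), Ye and Liu (2026) proved the lower bound $T^{-p-o(1)}$ for nonnegative steps. Jeong and Hong (2026) prove $\Omega(T^{-p})$ for real steps, and credit the exponent in that setting to He and Cheng. All of these results concern zero momentum.

**Borrowed tools.** Terminal weights, retention factors, and retention blocks come from Ma and Zhang. Our selection lemma is their version of an argument of Jung et al., with a different constant. Bending a trajectory constructed backward is due to Ye and Liu, and Jeong and Hong carried it out for real steps. From Jeong and Hong we also take the choice of an extremal threshold and the use of quadratics to compare negative with positive steps. The resolvent estimate in Appendix A is in the style of Aizenman and Molchanov (1993). The new parts are the local estimate of Section 4, the relay of Section 6, and the reduction of Section 7.

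## 2 Main result

### 2.1 Setting and worst-case error

Fix $T\ge2$, $\eta\in\mathbb R^T$ and $\beta\in[0,1]^T$. The method is

$$x_{-1}=x_0,\qquad x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1}),\qquad 0\le t<T.$$

Let $R_T(\eta,\beta)$ be the supremum of $f(x_T)-f(x^\star)$ over all dimensions, all convex 1-smooth $f$ with a minimizer $x^\star$, and all $|x_0-x^\star|\le1$.

### 2.2 Main theorem

**Theorem 2.1.** *For every $q>p=\log_2(1+\sqrt2)$ there is $c_q>0$ such that*
$$R_T(\eta,\beta)\ge c_qT^{-q}$$
*for all $T\ge2$, $\eta\in\mathbb R^T$ and $\beta\in[0,1]^T$.*

The Silver schedule is the case $\beta=0$, so the infimum of $R_T$ over this class is $T^{-p+o(1)}$.

### 2.3 Proof roadmap

We fix $q\in(p,2)$, assume $R_T<T^{-q}$, and derive a contradiction for large $T$. Since $R_T$ is continuous in the schedule, we may assume $\eta_t\ne0$ and $\beta_t>0$. Write $L=\log T$. Constants $c,C$ depend only on $q$ and may change between formulas.

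Section 3 shows that the schedule amplifies gradients by at most a polynomial factor. Section 4 shows that each memory block has only polylogarithmically many large steps. Section 5 chooses the critical scale. Section 6 shows that steps of this scale rarely occur while an earlier one is still moving the iterate. Section 7 deduces that the method follows gradient descent. Section 8 then produces superpolynomial amplification.

## 3 Small error forces polynomial stability

### 3.1 Velocity, retention, and blocks

Put $b_t=\beta_1\cdots\beta_t$, $B_t=\sum_{s=t}^{T-1}b_s$ and $a_t=\eta_t/b_t$. With gradients $g_t$, the method reads

$$v_{t+1}=v_t-a_tg_t,\qquad x_{t+1}=x_t+b_tv_{t+1},\qquad v_0=0.$$

We call update $t$ a *kick*. It is *large* if $|\eta_t|\ge1$ and *small* otherwise. It is *significant* if $|\eta_t|\ge T^{-3}$. Starting at rest at time $\tau$ means taking $g_t=0$ for $t<\tau$.

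The memory multiplier, terminal weight, and retention factor are $m_t=B_t/b_t\in[1,T]$, $h_t=\eta_tm_t$ and $\rho_{s,t}=B_t/B_s$. Thus

$$x_t=x_0-(Hg)_t,\qquad (Hg)_t=\sum_{s<t}h_s(1-\rho_{s,t})g_s.$$

To account for cancellation, put $P_t=\sum_{s\le t}a_s$, $w_t=b_tP_t$ and $W_t=\sum_{s<t}w_s$. Then $W_t$ is the displacement under a constant unit gradient. With $\pi_t=v_t+P_{t-1}g_t$ we have

$$x_{t+1}-x_t=-w_tg_t+b_t\pi_t,\qquad \pi_{t+1}=\pi_t+P_t(g_{t+1}-g_t).\tag{3.1}$$

Partition the updates from the left into *blocks*: the block starting at $s$ consists of all $t\ge s$ with $\rho_{s,t}\ge1/2$. If $t$ lies $k$ blocks after $s$, then $\rho_{s,t}\le2^{1-k}$. Define the *size* and the memory of a block by

$$\sigma_I^2=\sum_{t\in I}w_t^2m_t,\qquad \bar m_I=\max_{t\in I}m_t.$$

The first index $s$ of $I$ has $m_s\le2|I|$, because $b_t$ is nonincreasing. Also $m_t\le1+m_{t+1}$ and $\sum_{t\in I}1/m_t\le2$. Hence

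$$\sum_I\bar m_I\le3T,\qquad \sum_{t\in I}|w_t|\le\sqrt2\,\sigma_I.\tag{3.2}$$

### 3.2 The dual certificate

Add an index $*$ at which all sequences vanish, and set

$$\mathcal I_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12|g_i-g_j|^2.$$

We use strong duality for performance estimation (Taylor et al., 2017). It states that, when every $\eta_t\ne0$, there are $\Lambda_{ij}\ge0$ ($i\ne j$) with $f_T+\sum\Lambda_{ij}\mathcal I_{ij}\le R_T|x_0|^2$ for all values $f_t$, all vectors $x_0,g_t$, and $x=x_0-Hg$.

Add one to $\Lambda_{T*}$. Then $\sum\Lambda_{ij}\mathcal I_{ij}\le|x_0|^2$. The function values must cancel, so $\Lambda$ is a circulation: $d_i:=\sum_j\Lambda_{ij}=\sum_j\Lambda_{ji}$. Put

$$\mathcal M(x,g)=\sum\Lambda_{ij}\langle g_j,x_j-x_i\rangle,\qquad \mathcal E(x)=\mathcal M(x,x)=\tfrac12\sum\Lambda_{ij}|x_i-x_j|^2.$$

The certificate becomes

$$\mathcal M(x,g)-\mathcal E(g)\le|x_0|^2.\tag{3.3}$$

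Call a time $\tau$ *light* if $\tau=0$ or $b_{\tau-1}\sum_{s<\tau}b_sP_s^2\ge T^{-7}$.

**Lemma 3.1 (Certificate bounds).**

1. *Every $|\eta_t|$ is at most $T^C$.*
2. *If $\tau$ is light, the edges between $\{*,0,\dots,\tau-1\}$ and $\{\tau,\dots,T\}$ have total weight at most $T^C$.*
3. *If $t$ is significant, then $|z_t|^2\le T^C\mathcal E(z)$ for every sequence $z$.*
4. *If $\lambda\in[1/4,1/2]$ and $x=-H(\lambda x+z)$, then $\mathcal E(x)\le C\sum_td_tz_t^2$.*

*Proof.* Substituting $g=\lambda x+z$ in (3.3) gives

$$\lambda(1-\lambda)\mathcal E(x)\le x_0^2+\mathcal E(z)+|\mathcal M(x,z)|+|\mathcal M(z,x)|.$$

Each cross term is at most $(2\mathcal E(x)\sum d_tz_t^2)^{1/2}$, and $\mathcal E(z)\le2\sum d_tz_t^2$. This proves (4).

Decomposing $\Lambda$ into simple cycles bounds each cross term by $2(T+2)(\mathcal E(x)\mathcal E(z))^{1/2}$. So $\mathcal E(x)\le T^C(x_0^2+\mathcal E(z))$ for $\lambda\in[T^{-2},1/2]$. The sequence $x$ is a polynomial of degree at most $T$ in $\lambda$. Chebyshev's extremal inequality therefore extends the bound to $\lambda=0$:

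$$\mathcal E(\mathbf 1)\le T^C,\qquad \mathcal E(Hz)\le T^C\mathcal E(z).\tag{3.4}$$

For a zero-one sequence $z$, put $X=Hz$, $Y=H(zX)$, $V=X^2-2Y$ and $P^z_t=\sum_{s\le t}a_sz_s$. Summation by parts gives, for every $s\le t$,

$$V_{t+1}-V_t=b_t^2(P_t^z)^2+2b_t\sum_{r<t}b_r(P^z_r)^2\ \ge\ b_t\sum_{r\le t}b_r(P^z_r)^2\ \ge\ \tfrac12b_tb_sa_s^2z_s.\tag{3.5}$$

Take $z=\mathbf 1$. Since $\Lambda_{T*}\ge1$, (3.4) gives $V_T\le T^C$, and (1) follows from (3.5). Then $X$ is polynomially bounded, so $\mathcal E(V)\le T^C$. As $V$ is increasing, this bounds the weight of every edge that spans a light time. The edges at $*$ are bounded by $\mathcal E(\mathbf 1)$. This proves (2).

Finally, let $z$ indicate the indices that are not joined to $*$ by an undirected path of edges of weight at least $T^{-C_1}$. Then $\mathcal E(z)\le T^{3-C_1}$, and (3.4) gives $V_T\le T^{C-C_1/2}$. For large $C_1$, (3.5) shows that $z$ vanishes at significant times. Summing along a path proves (3). ∎

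### 3.3 Restarting the schedule

**Proposition 3.2 (Polynomial stability).** *Let $F\ge0$ be convex and $\frac12$-smooth. Start the method at rest at a light time $\tau$, from a point $x^0$. Then $|\nabla F(x_t)|^2\le T^CF(x^0)$ for all $t\ge\tau$.*

*Proof.* Translate so that $x^0=0$. Give $*$ and the times before $\tau$ zero data, and give later times the data of $F$. We have $F\ge|\nabla F|^2$ and

$$F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle\ge|\nabla F(x)-\nabla F(x')|^2.$$

Hence $\mathcal I_{ij}\ge\frac14|g_i-g_j|^2$, except that we lose $4F(0)$ when $i$ has zero data and $j\ge\tau$. Since $\sum\Lambda_{ij}\mathcal I_{ij}\le0$, Lemma 3.1(2) gives $\mathcal E(g)\le T^CF(0)$. Part (3) bounds the gradients at significant times. The other kicks have total absolute weight at most $1/T$, so $|g_t|\le|g_\tau|+|(Hg)_t|/2$ bounds the rest. ∎

## 4 Small error forces local step-size control

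**Proposition 4.1 (Local step-size mass).** *Every block satisfies*
$$\sum_{t\in I}\min\{|\eta_t|,1\}\le L^C.$$

So a block has at most $L^C$ large kicks, and its small kicks have total absolute weight at most $\bar m_IL^C$.

The reason is conservation of area. On a quadratic, the solutions of the recurrence form a plane whose Wronskian is $b_t$, whatever the curvature. Inside a block this area shrinks only polynomially. By Lemma 3.1(4), the certificate must absorb every perturbation injected into the plane. Each fixed amount of step-size mass forces a determinant built from these perturbations to double, and that can happen only $O(L)$ times. Appendix A gives the proof, including the treatment of long edges of $\Lambda$.

## 5 The critical scale

Fix $1/q<1/q_1<\theta'<\theta<1/p$, and put $2\epsilon_0=q_1\theta'-1$ and $N=L^4$. Note that $\theta<4/5$.

**Proposition 5.1 (Critical run).** *There are a constant $\theta_0\in(0,\theta)$, a scale $A\in[T^{2\epsilon_0},T^C]$, and a run of consecutive blocks on which*

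$$\sum\min\{\sigma_I/A,1\}\ge N,\qquad \sum\psi(\sigma_I/A)\le CN,\qquad \sum\bar m_I\le CNAT^{-2\epsilon_0},$$

*where $\psi(x)=\min\{x^\theta,x^{\theta_0}\}$.*

*Proof.* Put $\nu(A)=\sum_I\min\{\sigma_I/A,1\}$ and $A_1=T^{q_1}$.

**1. Many blocks are large.** Let $\mathcal P(\lambda)$ be the last iterate for $g_t=\lambda x_t$ and $x_0=1$, with complex $|\lambda|\le1/A_1$. By (3.1), the norm $|x_t|+B_t|\pi_t|$ grows in one step by a factor at most $1+|\lambda w_t|+|\lambda|^2w_t^2m_t$. The norm $|x_t|+B_t|v_t|$ grows by at most $1+|\lambda h_t|$. The two norms agree within a factor $T^C$.

Use the first norm on blocks with $\sigma_I\le A_1$. On the other blocks use the second, with Proposition 4.1. This gives $\log|\mathcal P|\le L^C\nu(A_1)$.

The quadratic $\lambda x^2/2$ shows that $|\mathcal P|\le1/2$ on $[8T^{-q},1/A_1]$. In the unit disc slit along $[r,1]$, the circle has harmonic measure $\frac4\pi\arctan\sqrt r$ from the origin. Since $\mathcal P(0)=1$ and $\log|\mathcal P|$ is subharmonic,

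$$\nu(A_1)\ge L^{-C}(T^q/A_1)^{1/2}\ge T^{c}.$$

**2. Choose the scale.** Let $A_2$ maximize $\nu(a)a^{2\theta_0}$ over $a\ge A_1$. All sizes are at most $T^C$, so $A_2\le T^C$. For small $\theta_0$ we still have $\nu(A_2)\ge T^c$. Let $A$ maximize $\nu(a)a^{\theta'}$ over $a\le A_2$. Then $\nu(A)\ge T^c$, and

$$\nu(yA)\le y^{-\theta'}\nu(A)\quad(y\le1),\qquad \nu(yA)\le y^{-2\theta_0}\nu(A)\quad(y\ge1).$$

Summing over dyadic $y$ gives $\sum_I\psi(\sigma_I/A)\le C\nu(A)$. Also $\nu(A)A^{\theta'}\ge T^{1+2\epsilon_0}$ and $\nu\le T$. So $A\ge T^{2\epsilon_0}$ and $T/\nu(A)\le AT^{-2\epsilon_0}$.

**3. Choose the run.** Cut the blocks into runs that each contribute between $N$ and $N+1$ to $\nu(A)$. Markov's inequality and (3.2) give a run with the stated bounds. ∎

**Normalization.** From now on we divide all step sizes by $A$. Proposition 3.2 then applies to $A/2$-smooth functions. The words large, small, and light keep their original meaning. On the run,

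$$\bar\sigma:=\sum\sigma_I\le L^C,\qquad \sum\min\{\sigma_I,y\}\le CN\frac{y}{\psi(y)},\qquad m_t\le AT^{-\epsilon_0},\qquad \sum_{t\text{ small}}|h_t|\le T^{-\epsilon_0}.\tag{5.1}$$

## 6 Kicks in flight are rare

Put $\zeta=T^{-\epsilon_0/200}$, and measure recent motion by

$$U_t=B_t\sum_{s<t}b_sP_s^2=\sum_{s<t}\rho_{s,t}w_s^2m_s.$$

Call $t$ a *rest time* if $U_t\le\zeta$. A kick is *in flight* if $U_t>\zeta$ and $|h_t|\ge\zeta$.

We build objectives by adding terms on fresh coordinates. The change $F\mapsto D^2F(\cdot/D)$ multiplies trajectories by $D$ and preserves smoothness, so each stage is described at unit amplitude. Let $\phi_r$ be the one-sided Huber function with $\phi_r(0)=0$ and $\phi_r'(z)=\min\{1,z_+/r\}$.

### 6.1 Signals and relays

Let $F$ be the objective built so far, with trajectory $\bar x_t$. Let $\xi$ be an affine function with unit gradient $e$. Put $\bar\xi_t=\xi(\bar x_t)$, with $\bar\xi_t=0$ before the start, and let $\tau$ be the first time with $\bar\xi_\tau>0$. We call $\xi$ a *signal* on $[\tau',\tau'']$, with amplitude $D$ and roughness $S\ge1$, if:

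- $\nabla F(\bar x_t+ue)=\nabla F(\bar x_t)$ for $|u|\le D$ and $\tau\le t\le\tau''$;
- $\bar\xi_t\ge D$ on $[\tau',\tau'']$;
- the blocks meeting $[\tau,\tau'']$ have total size at most $S$, and $\sum_{\tau-1\le t<\tau''}B_{t+1}|P_t|\,|\bar\xi_{t+1}-\bar\xi_t|\le DS$.

The *initial signal* has $F=0$ and $\bar\xi_t=1$ from a light starting time onward.

Let $\varphi(X)=2X+\log\cosh X$ and let $\chi'=-1/\varphi'$. Define

$$\Omega(X,Y)=\varphi(X)+Y,\qquad \Upsilon(X,Y)=\chi(X)+Y.$$

Both functions are convex, and their gradients are orthogonal everywhere. Because of this, $\Upsilon$ increases along a trajectory driven by $\Omega$, whatever the signs of the kicks.

**Lemma 6.1 (Relay).** *Given a signal with $D=1$ and $S\le T^C$, add the term $\gamma\phi_{1/2}(\xi+\Omega(X,Y))$, where $(X,Y)$ starts at zero and $\gamma\le c/S$.*

1. *On $[\tau',\tau'']$ the argument of $\phi_{1/2}$ is at least $0.9$. In the new coordinates, $|X_t|+|Y_t|\le1/50$ and $B_t|\pi_t|\le1$.*
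2. *The sequence $\Upsilon_t=\Upsilon(X_t,Y_t)$ is nondecreasing.*
3. *Suppose $\gamma\le\zeta^6/S^2$. If $t\le\tau''$ lies at least $L^2$ blocks after $\tau'$ and $U_t\ge\zeta^{10}$, then $\Upsilon_t-\Upsilon_{t-1}\ge c\gamma^2\zeta^{10}/m_t$.*

*Proof.* Let $g_t$ be the gradient of the new term, so $|g_t|\le4\gamma$. Let $y_t=(u_t,X_t,Y_t)$ be the response to it, with $u_t$ along $e$. While $|u_t|\le1$, the old coordinates are $\bar x_t+u_te$.

Put $E_t=\sum_{s<t}B_{s+1}|\pi_{s+1}-\pi_s|$. It bounds $B_t|\pi_t|+\sum_{s<t}b_s|\pi_s|$. By (3.1),

$$E_{t+1}-E_t\le C\gamma\bigl(\gamma w_t^2m_t+|w_t|E_t+B_{t+1}|P_t|\,|\bar\xi_{t+1}-\bar\xi_t|\bigr).$$

Gronwall's inequality gives $E_t\le C\gamma S$. So the path of $y_t$ has length at most $C\gamma S\le1/100$, which proves (1). After $\tau'$ the term is saturated and the last summand disappears. Hence $E_{\tau''}-E_{\tau'}\le C\gamma^2S^2$.

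A kick does not change $\langle\nabla\Upsilon,v\rangle$, by orthogonality. The move from $s$ to $s+1$ increases it, by convexity. This proves (2). Since $\chi''\ge c$ on $[-1,1]$ and $b_{t-1}\ge b_t$, we get more precisely

$$\Upsilon_t-\Upsilon_{t-1}\ge\frac{c}{m_t}\,B_t\sum_{s<t}b_s(v^X_{s+1})^2.$$

For $s\ge\tau'$ we have $v^X_{s+1}=-\gamma P_s\varphi'(X_s)+\pi_s^X$. Use the norm $\|f\|^2=B_t\sum_{\tau'\le s<t}b_s|f_s|^2$. The factor $\rho_{\tau',t}\le2^{1-L^2}$ is smaller than every power of $T$, so $\|P\|^2\ge U_t/2$. Since $B_t\sum_{s<t}b_s/B_s^2\le1$,

$$\|\pi\|\le C\gamma S\rho_{\tau',t}^{1/2}+C\gamma^2S^2\le C\gamma\zeta^6.$$

As $\varphi'\ge1$, this proves (3). ∎

### 6.2 Triggers

Let $\Phi\ge0$ be convex and $\lambda$-smooth in fresh coordinates $z$, which start at zero. For $E\ge\Phi(0)$, $\mu\le\lambda$ and a level $\vartheta$, the *trigger* is

$$\mathcal T=\phi_E\bigl(\mu\phi_1(\Upsilon-\vartheta)+\Phi(z)-\Phi(0)\bigr).\tag{6.1}$$

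It is convex and nonnegative, and it has zero gradient until $\Upsilon_t$ exceeds $\vartheta$.

The trigger is $15\lambda$-smooth. Indeed, $\mu\phi_1(\Upsilon-\vartheta)+\Phi$ is nonnegative and $3\lambda$-smooth. Where $\phi_E''\ne0$, its value is at most $2E$, so its squared gradient is at most $12\lambda E$.

We alternate relays and triggers, always with $\lambda\le A/100$. Each coordinate occurs in at most two terms. The sum is therefore $A/2$-smooth and nonnegative, with initial value at most one. A relay on a signal produces a gradient of size $cD/S$. By Proposition 3.2,

$$\text{every signal built in this way with }S\le T\text{ has }D\le T^C.\tag{6.2}$$

### 6.3 Amplification at a kick in flight

**Proposition 6.2.** *At most $CL^2$ blocks of the run contain a kick in flight.*

*Proof.* Otherwise we can choose an arbitrarily large constant number of such kicks, at least $2L^2$ blocks from each other and from the ends of the run. For such a kick $t$, let $J(t)=\{r\ge t:\rho_{t,r}\ge\zeta^9\}$. This interval meets $O(L)$ blocks, and $U_r\ge\zeta^{10}$ on it.

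A signal *serves* $t$ if its interval contains $J(t)$ and begins at least $L^2$ blocks before $t$. The initial signal at time zero serves the first kick, with roughness $T^C$.

Take a signal of amplitude one and roughness $S$ that serves $t$. We construct a signal of roughness $\zeta^{-17}$ and amplitude at least $c\zeta^{42}S^{-4}T^{\epsilon_0}$ that serves one of the next two kicks. Every stage after the first then gains $T^{\epsilon_0/3}$, which contradicts (6.2).

Add a relay with $\gamma=\zeta^6/S^2$. At every time in $J(t)$, $\Upsilon$ rises by at least $\Delta=c\zeta^{22}S^{-4}T^{\epsilon_0}/A$. Add a trigger with

$$\lambda=\mu=A/100,\qquad \Phi(z)=\lambda\Delta\,\phi_\Delta(z+\Delta),\qquad E=\lambda\Delta^2/2.$$

Measure the new coordinate and its gradient in units of $\lambda\Delta$, writing $Z=z/(\lambda\Delta)$. By the choice of $\vartheta$, the trigger can first act at any prescribed time of $J(t)$, with any prescribed gradient $\kappa\in[0,1]$. Afterwards the gradient always lies in $[0,1]$. It equals $1$ if $Z\ge100/A$ and $0$ if $Z\le-100/A$, whatever the other coordinates do. In these two regions the full gradient does not depend on $Z$.

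It suffices to find a signal $\pm Z-2D$ with $D\ge\zeta^{20}/4$. By (5.1), a kick of weight at least $\zeta^{20}/2$ moves $Z$ past $\pm100/A$ in one step.

**1. A positive kick.** Suppose $h_r\ge\zeta^{20}$ for some $r\in J(t)$. Act at $r$ with $\kappa=1$. Then $Z_s=-h_r(1-\rho_{r,s})$ for $s>r$. So $-Z-2D$ is a signal with $D=h_r/4$ and roughness $C\bar\sigma$.

**2. A negative kick.** Otherwise $h:=-h_t\ge\zeta$, and the positive weights in $J(t)$ total at most $\zeta^{19}$. Act at $t$ with $\kappa\in[1/2,1]$. Then $Z$ increases until the first time $t_1$ after $J(t)$, where $Z\ge0.48h$. As long as the gradient stays equal to one,

$$Z_r=z_\kappa(1-\rho_{t,r})-(W_r-W_t),\qquad z_\kappa=\kappa h+B_tP_t,$$

and $|W_r-W_t|\le2\bar\sigma$ on the run.

If $z_1\ge10\bar\sigma$, take $\kappa=1$. Then $Z-2D$ is a signal with $D=z_1/6$ and roughness $C\bar\sigma$.

Otherwise $|z_\kappa|\le10\bar\sigma$, where the lower bound follows from $Z_{t_1}>0$. From $t_1$ onward,

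$$Z_r=z_\kappa-(W_r-W_t)+O(\bar\sigma\zeta^9).$$

Suppose $W_r-W_t<z_{3/4}$ from $t_1$ through the interval $J$ of the next chosen kick. Then $\kappa=1$ keeps $Z\ge h/5$ during that time. So $Z-2D$ is a signal with $D=\zeta/15$ and roughness $C\bar\sigma^2/\zeta$.

**3. A negative kick followed by a return.** In the remaining case, the running maximum of $W_r-W_t$ over $r\ge t_1$ sweeps the interval $[z_{1/2},z_{3/4}]$ by that time. This interval has length at least $\zeta/4$. By (5.1), the blocks with $\sigma_I\le\zeta^6$ account for at most $\zeta/8$ of it.

Cut the other blocks into legs at $t_1$ and at their large kicks. There are at most $L^C\zeta^{-6}$ legs. So one leg, starting at some time $r$, sweeps an interval of new maxima of length $\zeta^8$. Choose $\kappa$ so that $z_\kappa$ is the midpoint of that interval. Then $Z\ge\zeta^8/3$ from $t_1$ through $r$.

Only small kicks occur inside the leg, so $P$ varies there by at most $2T^{-\epsilon_0}/B_r$. Since the leg advances $W$ by $\zeta^8$ and has size at most $\bar\sigma$,

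$$\zeta^8/2\le B_rP_r\le C\bar\sigma^2\zeta^{-8}.$$

Whatever the gradients at those small kicks, $Z$ has velocity $-(1+o(1))P_r$ throughout the leg and ends below $-\zeta^8/3$. It then moves freely. So $-Z-2D$ is a signal with $D=\zeta^8/10$ and roughness $C\bar\sigma^3\zeta^{-16}$. It serves the second of the next two kicks. ∎

## 7 Removing momentum at the critical scale

### 7.1 Effective steps

Discard the first $L^2$ blocks of the run and all blocks containing a kick in flight. This leaves $O(L^2)$ intervals. Their rest times cut them into *groups* $[t_j,t_{j+1})$, with at most two incomplete end pieces in each interval. For each group put

$$\hat b_j=B_{t_j}-B_{t_{j+1}},\qquad \hat h_j=\hat b_jP_{t_j},\qquad \hat\rho_j=\rho_{t_j,t_{j+1}},$$

$$u_j=B_{t_{j+1}}\hat b_jP_{t_j}^2,\qquad \iota_j=\sum_{t_j<t<t_{j+1}}|h_t|.$$

We call $\hat h_j$ the *effective step*. Let $\omega=\zeta^{1/11}$.

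**Lemma 7.1 (Effective steps).** *Summing over all groups,*

1. *$\sum(\iota_j+\hat\rho_j|\hat h_j|)\le\omega$ and $\sum u_j\le\omega^2$;*
2. *$\sum\min\{|\hat h_j|,y\}\le CNy/\psi(y)+C\omega$ for all $y>0$;*
3. *$\sum\log(1+|\hat h_j|)\ge cN$.*

*Proof.* Let $\bar U_I=\max_{t\in I}U_t$. Then $\bar U_I^{1/2}\le2\sum_{k\ge0}2^{-k/2}\sigma_{I-k}$, where $I-k$ is the block $k$ places before $I$. Blocks before the run contribute negligibly. The bound on $\sum\psi(\sigma_I)$ therefore gives

$$\sum_I\min\{\zeta,\bar U_I\}^{1/2}\le CN\zeta^{1/10}.$$

In particular, at most $\zeta^{-1/2}$ blocks contain a time that is not a rest time. At such a time $|h_t|<\zeta$. So all these kicks have total absolute weight at most $L^C\zeta^{1/2}+T^{-\epsilon_0}$.

Fix a block $I$ and consider the groups with $t_{j+1}\in I$. Minkowski's inequality, applied at the last of these rest times, gives

$$\Bigl(\sum u_j\Bigr)^{1/2}\le\bigl(2\min\{\zeta,\bar U_I\}\bigr)^{1/2}+\sum\iota_j.\tag{7.1}$$

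For the same groups, $\hat\rho_j|\hat h_j|\le(u_j\hat b_j/B_{t_j})^{1/2}$ and $\sum\hat b_j/B_{t_j}\le3$. Cauchy–Schwarz and summation over $I$ prove (1).

Call a group long if $\hat\rho_j<1/2$. The other groups have $\sum|\hat h_j|\le2\omega$. At most one long group starts in each block $I$. The first half of its length $B_{t_j}$ is covered in $I$ and the next block, so $|\hat h_j|\le3(\sigma_I+\sigma_{I+1})+2\iota_j$. This proves (2).

For (3), bound $\sum_I\min\{\sigma_I,1\}\ge N$ from above. Freezing $P_t$ on each group and end piece changes the sum by $O(\omega)$. By (7.1), the groups that are not long contribute $O(\omega)$. A long group contributes at most $2^{2-k}|\hat h_j|$ to the size of the block $k$ places after its start, hence at most $C\log(1+|\hat h_j|)$ to the sum. In the same way each end piece contributes $O(L)$. The end pieces and discarded blocks thus contribute $O(L^3)=o(N)$. ∎

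**Lemma 7.2 (Gradient-descent approximation).** *Consider consecutive groups $0,\dots,k$ and a trajectory on a $\lambda$-smooth function, with $1\le\lambda\le1/(2\omega)$. Suppose $|g_t|\le G$ on $[t_0,t_{k+1}]$, and put $\ell=B_{t_0}|\pi_{t_0}|$. Then*

$$x_{t_{j+1}}=x_{t_j}-\hat h_jg_{t_j}+\hat b_j\pi_{t_0}+e_j,\qquad \sum|e_j|\le\mathsf e:=C\lambda\omega(\ell+\bar\sigma G).$$

*The iterates of group $j$ lie within $\mathsf e+B_{t_j}|\pi_{t_0}|$ of the segment from $x_{t_j}$ to $x_{t_j}-\hat h_jg_{t_j}$. If $|\hat h_j|\ge\sqrt\omega$, the same quantity bounds the remaining displacement $B_{t_{j+1}}|v_{t_{j+1}}|$.*

*Proof.* With sums over $t_j<t<t_{j+1}$,

$$x_{t_{j+1}}-x_{t_j}=-\hat h_jg_{t_j}+\hat b_j\pi_{t_j}-\sum a_t(B_t-B_{t_{j+1}})g_t,$$

$$\pi_{t_{j+1}}-\pi_{t_j}=P_{t_j}(g_{t_{j+1}}-g_{t_j})+\sum a_t(g_{t_{j+1}}-g_t).$$

Put $E=\sum_jB_{t_{j+1}}|\pi_{t_{j+1}}-\pi_{t_j}|$. By smoothness, its $j$th term is at most

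$$\lambda Gu_j+\lambda\hat\rho_j|\hat h_j|(\ell+E)+(\lambda|\hat h_j|+2)G\iota_j.$$

Lemma 7.1(1) gives $E\le C\lambda\omega(\ell+\bar\sigma G)$. Since $\sum\hat b_j|\pi_{t_j}-\pi_{t_0}|\le E$, the first claim follows. Stopping the first identity at an intermediate time gives the second. The last claim uses $B_{t_{j+1}}|P_{t_j}|=u_j/|\hat h_j|$. ∎

Call the end $\tau=t_{j+1}$ of a group with $|\hat h_j|\ge\sqrt\omega$ a *launch time*. It satisfies $B_\tau|P_{\tau-1}|\le2\omega$. It is also light, because either $U_{\tau-1}>\zeta$ or $w_{\tau-1}=\hat h_j$.

### 7.2 Positive effective steps are frequent

**Lemma 7.3.** *There is a constant $\delta\in(0,1/10)$ such that at least $cN$ groups have $\hat h_j\ge\delta$.*

*Proof.* Effective steps smaller than $\sqrt\omega$ in absolute value have total mass $o(1)$. By Lemma 7.1(3), there are $cN/L$ disjoint sequences of consecutive groups, each beginning at a launch time, with

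$$C_2L\le\sum\log(1+|\hat h_j|)\le2C_2L.$$

Here $C_2$ is a large constant. We claim that each sequence has $\sum\min\{\hat h_j^+,1\}\ge cL$. The lemma then follows from Lemma 7.1(2) with $y=\delta$ small.

The nonnegative function $\log\frac{1+\lambda|h|}{|1-\lambda h|}$ has mean at most $C\min\{h^+,1\}$ over $\lambda\in[1,2]$. So if the claim fails, some $\lambda$ makes its sum over the sequence at most $\frac18\log(1/\omega)$. Put $\Pi_j=\prod_{i<j}(1-\lambda\hat h_i)$ and $M_j=\max_{i\le j}|\Pi_i|$. Then $|\Pi_j|\ge\omega^{1/8}M_j$.

Run the method on $\lambda x^2/2$ from $x=1$, starting at rest at the launch time. By Lemma 7.2, the first $j$ groups follow gradient descent with errors $e'_i$ of total size at most $\sqrt\omega\max_{i\le j}|x_{t_i}|$. Also

$$x_{t_j}/\Pi_j=1+\sum_{i<j}e'_i/\Pi_{i+1}.$$

Split this sum according to the $O(L)$ dyadic ranges of $M_{i+1}$. Induction on $j$ gives $|x_{t_j}/\Pi_j-1|\le CL\omega^{3/8}$. The last point therefore has size at least $\omega^{1/8}T^{C_2}/2$. For large $C_2$ this contradicts Proposition 3.2. ∎

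## 8 Checkpoint selection and the main theorem

The next two lemmas do not involve momentum. They are proved in Appendices B and C.

Consider a list $g_0,a_1,g_1,\dots,a_k,g_k$ of positive numbers. Selecting some of the $a_i$ cuts the list into gaps. The *cost* of the selection is the product of the gap sums divided by the product of the selected $a_i$.

**Lemma 8.1 (Checkpoint selection).** *Some selection has cost at most $\bigl(\sum_ig_i^{1/p}\bigr)^p$.*

**Lemma 8.2 (Bent chain).** *Fix $\varepsilon,y\in(0,1/10)$. Take a finite real sequence with absolute sum at most $K$, where $K\ge2$. Mark checkpoints $\bar h_1,\dots,\bar h_k\ge y$, including its last entry. Let $s_j$ be $y$ plus the sum of the positive entries in the gap before checkpoint $j$. There are a convex $K^C$-smooth $\Phi\ge0$ with $\Phi(0)\le1$, an affine $\xi$ with unit gradient $e$, and a number*

$$D\ge c\prod_j(1-3\varepsilon)\frac{\bar h_j}{s_j}$$

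*with the following properties along the polygonal gradient-descent path from zero.*

1. *We have $|\xi|\le10D$ throughout and $\xi\ge2D$ at the end.*
2. *If $z$ is on the path, $\xi(z)\ge-D$ and $|u|\le D$, then $z$ lies on the last segment and $\Phi$ vanishes within distance $\exp(-K^C)$ of $z+ue$.*

*The function $\Phi$ is $\exp(K^C)$-Lipschitz. The constants depend only on $\varepsilon$ and $y$.*

**Theorem 2.1 (restated).** *For every $q>p$ there is $c_q>0$ such that $R_T(\eta,\beta)\ge c_qT^{-q}$ for all $T\ge2$, $\eta\in\mathbb R^T$ and $\beta\in[0,1]^T$.*

*Proof.* The classical bound $R_T\ge3/(32(T+1)^2)$ (Nesterov, 2004) covers bounded $T$ and all $q\ge2$. It remains to contradict the assumption of Section 2.3.

**1. Choose batches.** Call the effective steps $\hat h_j\ge\delta$ *anchors*. Put $n=\lceil(\log L)^2\rceil$ and $K=n^{2/\theta_0}$. By Lemma 7.3 there are $cN/n$ disjoint batches of consecutive groups, each containing $n+2$ anchors and beginning and ending with one.

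Let $y<\delta$ be a constant. By Lemma 7.1(2) and Markov's inequality, half of the batches satisfy

$$\sum\min\{|\hat h_j|,y\}\le C_3ny^{1-\theta},\qquad \sum\min\{|\hat h_j|,K\}\le C_3nK^{1-\theta_0}<K,$$

where $C_3$ does not depend on $y$. Such a batch has absolute sum below $K$. There are more than $L+1$ of them.

**2. Select checkpoints.** Consider the part of such a batch after its second anchor. Make its $n$ anchors checkpoints. Between consecutive anchors apply Lemma 8.1. The $a_i$ are the steps of size at least $y$, and each $g_i$ is $y$ plus the sum of the smaller positive steps between them. Over the batch,

$$\sum g_i^{1/p}\le y^{1/p-1}\sum g_i\le C_3ny^{1/p-\theta}.$$

The arithmetic–geometric mean inequality now gives

$$\prod_j\frac{\bar h_j}{s_j}\ge\delta^n\bigl(C_3y^{1/p-\theta}\bigr)^{-pn}.$$

Since $\theta<1/p$, this is at least $e^{2n}$ for small $y$. There are at most $C_3ny^{-\theta}$ checkpoints. So for a small constant $\varepsilon$, Lemma 8.2 gives $\Phi$ with $D\ge ce^n$.

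**3. Amplify a signal.** Suppose a signal of amplitude one and roughness $C\bar\sigma$ covers the batch. Add a relay with $\gamma=c/\bar\sigma$. Let $\vartheta$ be the value of $\Upsilon$ at the start of the second anchor. Put

$$\varrho=c\gamma^2\delta^2,\qquad \mu=\varrho/(4K),\qquad E=\mu\varrho^2/16.$$

Add the trigger (6.1) for the function $E\,\Phi(\cdot/\sqrt E)$. It has zero gradient through the start of the second anchor.

From that position, consider exact gradient descent on $\gamma\Omega+\mathcal T$ with the effective steps. The second anchor raises $\Upsilon$ by at least $\varrho$. By convexity and orthogonality, each later step lowers it by at most $2\mu|\hat h_j|$. So $\Upsilon\ge\vartheta+\varrho/2$ from then on, the trigger is saturated, and $z/\sqrt E$ follows the path of Lemma 8.2. The point $(X,Y)$ moves by $o(1)$, so the relay stays saturated.

Apply Lemma 7.2 to the true trajectory in the coordinates $(X,Y,z)$, starting at the first anchor. Here $\ell\le1$, and that anchor has $\hat\rho\le\omega/\delta$. Errors grow by a factor at most $\exp(K^C)=T^{o(1)}$. So the true trajectory stays within $\omega T^{o(1)}$ of the exact path, and its remaining displacement at the end is also at most $\omega T^{o(1)}$. All margins above are $T^{-o(1)}$.

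Consequently the rescaled $\xi$ of Lemma 8.2 is a signal from the end of the batch to the end of the run. The coordinates $z$ move freely once it is positive, so its roughness is $C\bar\sigma$. Its amplitude is

$$D\sqrt E\ge e^nL^{-C}\ge e^{n/2}.$$

**4. Conclude.** Start the initial signal at the launch time that ends the first good batch, and apply Step 3 to the next $\lceil L\rceil$ good batches. The amplitude reaches $T^{n/2}$, which contradicts (6.2). ∎

## 9 Conclusion

For predetermined Heavy-Ball schedules with real step sizes and momenta in $[0,1]$, and for every $q>p$,

$$c_qT^{-q}\le\inf_{\eta,\beta}R_T(\eta,\beta)\le CT^{-p}.$$

This settles the exponent question of Ma and Zhang, in a larger class than the one for which they posed it.

We have not proved the endpoint bound $\Omega(T^{-p})$. The theorem also does not cover adaptive or randomized schedules, processed outputs, or momenta outside $[0,1]$. Negative momentum appears to need a new idea. It lets the method retrace its own trajectory exactly, so the monotone quantities $V_t$ and $\Upsilon_t$ are no longer available.

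## AI disclosure

This paper, including its proofs, was produced by an AI system. It has not been independently verified.

## A The local step-size estimate

This appendix uses the original step sizes. Let $1/\lambda$ be uniform on $[2,4]$. Let $u_t\in\mathbb R^2$ solve

$$u_{t+1}=(1+\beta_t-\lambda\eta_t)u_t-\beta_tu_{t-1},\qquad u_t\wedge u_{t+1}=b_t,$$

where $\wedge$ denotes the determinant.

### A.1 Separation for a random curvature

**Lemma A.1.** *For $s<t$, write $u_{s+1}=\alpha_1u_s+\alpha_2u_t$ and $u_{t-1}=\alpha_3u_s+\alpha_4u_t$. For $\Gamma\ge1$ we have $\Pr(|\alpha_1|>\Gamma)\le C/\Gamma$. If $b_s\le2b_{t-1}$, the same holds for all four coefficients.*

*Proof.* The case $t=s+1$ is trivial. Otherwise the interior values solve

$$(\mathcal L-\lambda\operatorname{diag}a)u=\frac{u_s}{b_s}e_{s+1}+\frac{u_t}{b_{t-1}}e_{t-1},$$

where $\mathcal L$ is the Dirichlet Laplacian of the path with resistances $b_r$. It is positive definite, with $\mathcal L^{-1}_{s+1,s+1}\le b_s$ and $\mathcal L^{-1}_{t-1,t-1}\le b_{t-1}$.

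Diagonalize the symmetric matrix $\mathcal L^{-1/2}(\operatorname{diag}a)\mathcal L^{-1/2}$. Entry $(i,j)$ of $(\mathcal L-\lambda\operatorname{diag}a)^{-1}$ then has the form $\sum_kc_k/(1-\lambda\kappa_k)$, with real $\kappa_k$ and $\sum|c_k|\le(\mathcal L^{-1}_{ii}\mathcal L^{-1}_{jj})^{1/2}$. The Boole–Loomis inequality (Loomis, 1946) bounds the measure of $\{y:|\sum c_k/(y-\kappa_k)|>z\}$ by $4\sum|c_k|/z$. Apply it with $y=1/\lambda$. ∎

### A.2 Proof of Proposition 4.1

A block splits into $O(L)$ intervals on which $b_t$ varies by a factor at most two. Fix one, and rescale $b$ and $a$ so that $b_t\in[1,2]$ there. Give significant times the mass $\omega_t=\min\{|\eta_t|,1\}$, and give the others mass zero.

We choose large constants $r_0$ and $\Gamma$, and then a large constant $K$. Put $n_r=\lceil L\rceil^{2r}$. It suffices to show that the interval cannot contain $n_{r_0}$ consecutive *pieces*, each of mass in $[K,K+1]$. Suppose it does.

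**1. A norm built from earlier kicks.** For $\tau_0<\tau$, with sums over the significant times in $[\tau_0,\tau)$, define

$$|w|_\tau^2=\sum_s\frac{a_s^2}{d_s}(u_s\wedge w)^2,\qquad \Delta_\tau^2=\sum_{s<s'}\frac{a_s^2a_{s'}^2}{d_sd_{s'}}(u_s\wedge u_{s'})^2.$$

Here $d_s>0$ by Lemma 3.1(3), and $\Delta_\tau^2$ is the determinant of the quadratic form. Therefore

$$\Delta_\tau|w\wedge w'|\le|w|_\tau|w'|_\tau,\qquad \sum_{\substack{\tau\le t<\tau'\\ \omega_t>0}}\frac{a_t^2}{d_t}|u_t|_\tau^2\le\Delta_{\tau'}^2-\Delta_\tau^2.\tag{A.1}$$

A forcing $z$ supported in $[\tau_0,\tau)$ has response $-\sum_sa_sz_s\,u_s\wedge u_t$ at times $t\ge\tau$, and zero response before $\tau_0$. Put $\tilde u_j=u_j$ for $j\ge\tau$, and $\tilde u_j=0$ for $j<\tau_0$ or $j=*$. On these indices the response map has rank at most two. So Lemma 3.1(4) also bounds its Hilbert–Schmidt norm:

$$\sum_{i,j\notin[\tau_0,\tau)}\Lambda_{ij}|\tilde u_i-\tilde u_j|_\tau^2\le C.\tag{A.2}$$

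**2. The determinant has polynomial range.** By Lemma A.1, with probability $1-O(1/T)$ all pairs in the interval satisfy $|u_s\wedge u_t|\ge T^{-3}$. By (3.5), every time after the first significant kick of the interval is light, so $d_s\le T^C$ there. Hence $\Delta_\tau\ge T^{-C}$ once $[\tau_0,\tau)$ contains a piece.

Parts (3) and (4) of Lemma 3.1 give $|u_t|_\tau\le T^C$ at significant $t\ge\tau$. By (A.1), $\Delta_\tau\le T^C$ as long as a piece remains after $\tau$.

**3. A random choice.** Choose $r\in\{1,\dots,r_0\}$ and a piece $J$ uniformly. Group the pieces into windows of $n_r$ pieces, and let $\tau_0$ begin the window of $J$. Let $\tau$ begin the piece $n_{r-1}$ places before $J$.

Within a window, $\Delta$ doubles only $O(L)$ times. So with probability $1-O(1/L)$ we have $\tau>\tau_0$ and $\Delta:=\Delta_\tau>0$, and the determinant at the end of $J$ is at most $2\Delta$.

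Now choose $t,t'\in J$ independently with law proportional to $\omega$. Choose a neighbor $j$ of $t$ with probability $\Lambda_{tj}/d_t$. There are three bad events:

- $j\in[\tau_0,\tau)$, which happens for at most one value of $r$;
- $t=t'$, which has probability at most $1/K$;
- a bound of Lemma A.1 fails for $\{t,t'\}$ or $\{t,j\}$, which has probability $O(1/\Gamma)$.

We can therefore fix $\lambda,r,J$ so that the determinant bounds hold and the bad events have conditional probability at most $1/4$. By symmetry, with probability at least $1/4$ no bad event occurs and $|u_{t'}|_\tau\le|u_t|_\tau$.

**4. The contradiction.** Work on this last event. Lemma A.1 for $\{t,t'\}$ bounds $|u_{t+1}|_\tau$ or $|u_{t-1}|_\tau$ by $2\Gamma|u_t|_\tau$. In either case the recurrence gives

$$|u_{t+1}|_\tau\le C\Gamma(1+|\eta_t|)|u_t|_\tau.$$

Next, the vector $w=u_t-\tilde u_j$ satisfies

$$\max\{|w\wedge u_t|,|w\wedge u_{t+1}|\}\ge\frac1{2\Gamma}.$$

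If $\tilde u_j=0$, this holds because $w\wedge u_{t+1}=b_t$. If $\tau\le j<t$, the bound on $\alpha_3$ gives $|u_j\wedge u_t|\ge1/\Gamma$. If $j>t$, the bound on $\alpha_1$ gives $|w\wedge u_{t+1}-b_t|\le\Gamma|w\wedge u_t|$, which again suffices.

By (A.1) it follows that

$$|\eta_t|\,|u_t|_\tau\,|u_t-\tilde u_j|_\tau\ge c\Gamma^{-2}\Delta\,\omega_t.$$

Sum over these pairs $(t,j)$ with weights $\Lambda_{tj}/d_t$. The right side totals at least $c\Gamma^{-2}\Delta K$. By Cauchy–Schwarz, (A.1) and (A.2), the left side totals at most $C\Delta$. This is impossible for large $K$. ∎

## B Checkpoint selection

We prove Lemma 8.1 by the extremal argument of Jung et al. (2026) and Ma and Zhang (2026).

Write $\mathcal V_S$ for the cost of a selection $S$, and $\mathcal V$ for the minimum. Induct on $k$, the case $k=0$ being an equality. Splitting at $j$ gives $\mathcal V\le\mathcal V^{\rm left}\mathcal V^{\rm right}/a_j$, and induction bounds the numerator. Thus, for fixed $g_i$, the function $\mathcal V$ attains a maximum over $a\in[0,\infty)^k$. If some maximizing $a_j$ is zero, merge its two gaps and use induction. Assume instead that all are positive.

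Inserting a checkpoint $a$ in a gap, with sums $x$ and $z$ on its two sides, multiplies the cost by $xz/(a(x+a+z))$. This is strictly increasing in $x$ and $z$. Hence $\mathcal V_S\mathcal V_{S'}\ge\mathcal V_{S\cap S'}\mathcal V_{S\cup S'}$, strictly if $S$ and $S'$ are disjoint and nonempty. The nonempty optimal selections are therefore closed under intersection.

Maximality now has three consequences.

- Some nonempty selection is optimal, since otherwise we could increase a weight. Let $S_*$ be the smallest one.
- The empty selection is optimal, since otherwise we could decrease a weight in $S_*$.
- The set $S_*$ is a singleton $\{j\}$, since otherwise we could perturb two of its weights to raise their sum and lower their product.

Let $x$ and $z$ be the sums on the two sides of $a_j$. Then $\mathcal V=x+a_j+z=xz/a_j$, and the splitting bound forces $x=\mathcal V^{\rm left}$ and $z=\mathcal V^{\rm right}$. After dividing by $\mathcal V$, it remains to show that

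$$x+z+xz=1\quad\Longrightarrow\quad x^r+z^r\ge1,\qquad r=1/p.$$

This is the scalar inequality behind the composition of Silver schedules (compare Grimmer et al., 2024). Put $z=(1-x)/(1+x)$ and $f(x)=x^r+z^r-1$. The zeros of $f'$ are those of

$$(r-1)\log\frac{x(1+x)}{1-x}+\log\frac{(1+x)^2}{2}.$$

The critical points of this function solve a quadratic, so $f'$ has at most three zeros in $(0,1)$. Now $f$ vanishes at $0$ and $1$, and has a double zero at $\sqrt2-1$. By Rolle's theorem it has no other zero. It is positive near both endpoints, so $f\ge0$. ∎

## C Verification of the bent chain

We prove Lemma 8.2. Put

$$\kappa=1-\varepsilon,\qquad \alpha=\frac{\varepsilon y}{100(K+1)},\qquad r=\Bigl(\frac{\alpha^2y}{K+1}\Bigr)^{1/\varepsilon}.$$

Let $\|(X,Y)\|^2=X^2+\kappa Y^2$ and $\Phi_0(X,Y)=\phi_r(\|(X_+,Y_+)\|)$. This function is convex, 1-Lipschitz and $1/r$-smooth, and it vanishes on the negative quadrant.

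**One gap.** In the positive quadrant, a step $h$ acts by

$$X'=(1-h\mu)X,\qquad Y'=(1-\kappa h\mu)Y,\qquad \mu=\min\{1/r,\ 1/\|(X,Y)\|\}.$$

For every real $h$, each point of the open positive quadrant has a preimage in that quadrant. This follows from the intermediate value theorem, applied to the equation for $\mu$ on the range $h\mu<1$. Moreover, $X-X'\le h^+$. Bernoulli's inequality gives $Y/X^\kappa\le Y'/X'^\kappa$ for either sign of $h$.

Write $s=s_j$ and $\bar h=\bar h_j$. Construct the trajectory of the gap backward from $(20\alpha r,2r)$, and call its first point $z^0$. All its points satisfy

$$0<X\le s,\qquad 0<Y\le2r\Bigl(\frac{s}{20\alpha r}\Bigr)^\kappa\le\alpha y.$$

The gradient at the last point lies in $[10\alpha,11\alpha]\times[\kappa,1]$. Let $z^1$ be the point after the checkpoint.

Use the orthonormal input and output directions $e_{\rm in}=(\cos\alpha,\sin\alpha)$ and $e_{\rm out}=(\sin\alpha,-\cos\alpha)$. The bounds above give four properties.

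- (a) $\Phi_0(z^0-ue_{\rm in})=0$ for $u\ge(1+\varepsilon)s$.
- (b) The input coordinate stays within $(1+\varepsilon)s$ of its value at $z^0$, including at $z^1$.
- (c) The output coordinate of $z^1$ exceeds that of every earlier iterate by at least $(1-2\varepsilon)\bar h$.
- (d) For $|u|\le(1-2\varepsilon)\bar h$, both $X$ and $Y$ are at most $-\alpha\bar h$ at $z^1+ue_{\rm out}$.

**The chain.** For gap $j$, take a translate of $\gamma_j^2\Phi_0(\cdot/\gamma_j)$ whose input and output directions are coordinates $j$ and $j+1$. Translate it so that the iterate entering gap $j$ corresponds to $\gamma_jz^0$. Choose

$$\gamma_1s_1=\sqrt{y/2},\qquad \gamma_{j+1}(1+\varepsilon)s_{j+1}=\gamma_j(1-2\varepsilon)\bar h_j,$$

and let $\Phi$ be the sum of these terms.

By (a) and (c), each term is inactive before its own gap. By (b) and (d), it is inactive after its checkpoint, with margin $\alpha\gamma_j\bar h_j$. So gradient descent follows the constructed pieces. The function $\Phi$ is $2/r$-smooth, and $\Phi(0)\le2\gamma_1^2s_1\le1$.

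In the local coordinates $z$ of the last term, put

$$\xi=\gamma_k\bigl(\langle e_{\rm out},z\rangle-\bar h_k/2\bigr),\qquad D=\gamma_k\bar h_k/16.$$

The recursion for $\gamma_j$ gives the lower bound on $D$, and the bounds for one gap give (1). If $\xi\ge-D$, the point is at least one third of the way along the last segment. After a shift of at most $D$ along the output direction, $X$ and $Y$ are still at most $-\alpha\bar h_k$. This gives (2).

Finally $k\le K/y$, so every $\gamma_j$ lies between $\exp(-K^C)$ and $\exp(K^C)$. The stated margin and Lipschitz bounds follow. ∎
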